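# STRONG DUALITY FROM ONE NEAREST POINT

Claude

*Autonomous unpublished manuscript*

### A correction and a short proof of a theorem of Van Slyke and Wets

## ABSTRACT

Van Slyke and Wets (1965) state a strong duality theorem for convex programs in a Banach space with finitely many linear equality constraints, assuming that the set of attainable right-hand sides is closed. As printed, the theorem is false. We show that it holds under the same hypothesis if the primal value is replaced by the limiting primal value. The printed conclusion holds exactly when these two values agree or both programs are infeasible. In particular, it holds if the underlying convex set is weakly sequentially compact or polyhedral, the two cases the authors name. The corrected statements are classical in substance. Our contribution is the proof, which uses one nearest-point inequality and no separation theorem or conjugate function. We also recover, under the authors' standing assumptions, the convex program equivalent to their two-stage stochastic problem.

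## 1. INTRODUCTION

A convex program with $m$ linear equations can be pictured as the search for the lowest point of a convex set $C\subset\mathbb R^{m+1}$ on the vertical axis. Its dual asks how high a non-vertical hyperplane lying below $C$ can cut that axis.

Two things complicate this picture. A hyperplane cannot distinguish $C$ from its closure, which affects what is true. A separating hyperplane may also be vertical, which lengthens the proofs.

### A. The Theorem of Van Slyke and Wets

In the report [8], R. Van Slyke and R. Wets reduce a two-stage stochastic problem to a convex program and then study its dual. Their one result designated a theorem, numbered (21), asserts strong duality whenever the horizontal projection of $C$ is closed. Its parts (a) and (b) are false, as Example (6) below shows, so the printed statement cannot be proved. We prove two repairs instead. One keeps the hypothesis. The other keeps the conclusion, under a necessary and sufficient condition.

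That the dual value equals a limiting primal value is well known; see R. Duffin [3] for the linear case and R. T. Rockafellar [7] for the convex case. Van Slyke and Wets themselves examined the role of the closure of $C$ in [9], with an example of D. Gale that is analyzed further by C. Zălinescu [12].

### B. Earlier Proofs

The argument in [8] invokes a supporting or separating hyperplane three times, and twice splits according to whether the hyperplane is vertical.

The usual route today introduces the value function, passes to its lower semicontinuous hull, treats an improper hull separately, and applies the Fenchel–Moreau theorem. The work then lies in that theorem. The shortest proof of it that we know is the one in H. Brezis [2, Proposition 1.10 and Theorem 1.11], which has three steps:

1. A first separation produces an affine minorant.
2. A second separation treats non-negative functions, with the vertical coefficient increased by $\varepsilon$ so that one can divide by it.
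3. The general case is reduced to the non-negative one by subtracting the minorant.

### C. The Present Proof

We take the point of the axis at the height of the dual value, and the point of $\bar C$ nearest to it, at distance $\delta$. Adding the nearest-point inequality to any dual inequality shows that the latter falls short of optimality by at least $\delta^2$. Hence $\delta=0$. If the dual is infeasible, one substitution in the same inequality settles the matter.

This removes the value function, its hull, the conjugates, the separation theorem and the reduction to the non-negative case. Each ingredient has a precedent:

- Nearest points are a standard substitute for separation, used for epigraphs in [1] and for Farkas' lemma in [5].
- Adding a non-vertical inequality to a possibly vertical one is the device of [6, Theorem 12.1] and, in effect, of [2].
- Working at the height of the dual value occurs in part (c) of the proof in [8].

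What we claim is a shorter arrangement of these ideas. The saving is large compared with [8] and more modest compared with the route through [2].

Section 2 contains the counterexample, the proof and the special cases. Section 3 treats the equivalent convex program. No result of [8] is used.

## 2. DUALITY

### A. The Dual Problem

Let $U$ be a closed convex subset of a real Banach space $\mathcal U$. Let $c$ be a continuous convex functional on $\mathcal U$, let $A:\mathcal U\to\mathbb R^m$ be continuous and linear, and let $b\in\mathbb R^m$. The program is

$$\text{Find } \inf c(u)\quad\text{subject to}\quad A(u)=b,\quad u\in U. \tag{1}$$

Put

$$C=\{(t,y)\in\mathbb R\times\mathbb R^m \mid t\ge c(u),\ y=A(u)-b\ \text{ for some } u\in U\},$$

and let $\mathfrak C=A(U)-b$ be its projection on $\mathbb R^m$. The set $C$ is convex, being an affine image of the convex set $\{(t,u)\mid u\in U,\ t\ge c(u)\}$. A point of $C$ stays in $C$ when $t$ is increased. The closure $\bar C$ inherits both properties.

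Problem (1) and its dual can be written

$$\text{Find } \alpha=\inf t\quad\text{subject to}\quad (t,0)\in C, \tag{2}$$

$$\text{Find } \beta=\sup\mu\quad\text{subject to}\quad t+\pi\cdot y\ge\mu\ \text{ for all }(t,y)\in C. \tag{3}$$

The variables in (3) are $\pi\in\mathbb R^m$ and $\mu\in\mathbb R$. As usual, $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$. These are Problems (17) and (19) of [8].

The *limiting value* of (2) is

$$\bar\alpha=\inf\{t\mid (t,0)\in\bar C\}.$$

An inequality in (3) remains valid on $\bar C$, and $C\subset\bar C$. Therefore

$$\beta\le\bar\alpha\le\alpha. \tag{4}$$

Theorem (21) of [8] asserts that the following holds whenever $\mathfrak C$ is closed.

**(5) The Alternative:** Exactly one of these four statements is true.

a) Both (2) and (3) are feasible, and $\alpha=\beta$.

b) Only (2) is feasible, and $\alpha=-\infty$.

c) Only (3) is feasible, and $\beta=+\infty$.

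d) Both problems are infeasible.

### B. A Counterexample

**(6) Example:** Take $\mathcal U=\mathbb R^3$, $c(u)=u_2$, $A(u)=u_3$ and $b=0$. Let

$$U_0=\{u\mid u_1\ge0,\ u_3\ge0,\ u_2^2\le u_1u_3\}.$$

This is the closed convex cone of positive semidefinite $2\times2$ matrices. In $U_0$, the equation $u_3=0$ forces $u_2=0$. If $u_3>0$, every value of $u_2$ is possible.

For $U=U_0$ we obtain

$$C=\{(t,0)\mid t\ge0\}\cup\{(t,y)\mid y>0\}.$$

Here $\mathfrak C=[0,\infty)$ is closed and $\alpha=0$. Problem (3) is infeasible, since $(t,1)\in C$ for all $t$. This contradicts (b).

For $U=U_0\cap\{u\mid u_2\ge-1\}$ we obtain

$$C=\{(t,0)\mid t\ge0\}\cup\{(t,y)\mid t\ge-1,\ y>0\}.$$

Again $\mathfrak C=[0,\infty)$ and $\alpha=0$. The pair $(\pi,\mu)=(0,-1)$ is feasible for (3), and $\bar\alpha=-1$, so $\beta=-1$ by (4). This contradicts (a).

*Remark:* The faulty step in [8] is the claim that $(\alpha-\varepsilon,0)$ lies outside $\bar C$. One knows only that it lies outside $C$. Duality gaps over this cone are familiar [12, Example 4], and the same discontinuity appears in the remark following Proposition (6) of [8].

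### C. The Nearest Point

**(7) LEMMA:** Suppose $C\ne\emptyset$ and let $s$ be real. Let $(s+a,w)$ be a point of $\bar C$ nearest to $(s,0)$, at Euclidean distance $\delta$. Then $a\ge0$ and

$$a(t-s)+w\cdot y\ge\delta^2\quad\text{for all }(t,y)\in C. \tag{8}$$

*Proof:* A nearest point exists because $\bar C$ is a non-empty closed subset of $\mathbb R^{m+1}$. Put $n=(a,w)$ and $p=(t-s,y)$. By convexity, $|n+\lambda(p-n)|^2\ge|n|^2$ for $0<\lambda\le1$. Expanding, dividing by $\lambda$ and letting $\lambda\to0$ gives $n\cdot p\ge|n|^2$, which is (8). Letting $t\to+\infty$ in (8) gives $a\ge0$. ∎

**(9) PROPOSITION:** If at least one of (2) and (3) is feasible, then $\bar\alpha=\beta$.

*Proof:* By (4), it suffices to prove $\bar\alpha\le\beta$. We may assume $\beta<+\infty$, and then $C\neq\emptyset$.

Suppose (3) is feasible. Then $\beta$ is finite, and we apply the lemma with $s=\beta$. For any feasible $(\pi,\mu)$, add the inequality $t+\pi\cdot y\ge\mu$ to (8) and divide by $1+a$:

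$$t+\frac{\pi+w}{1+a}\cdot y\ \ge\ \beta+\frac{\delta^2-(\beta-\mu)}{1+a}\qquad\text{for all }(t,y)\in C.$$

This is again a feasible solution of (3), so its right-hand side is at most $\beta$. Thus $\delta^2\le\beta-\mu$. Since $\mu$ can be taken arbitrarily close to $\beta$, we have $\delta=0$, that is, $(\beta,0)\in\bar C$.

Suppose only (2) is feasible, and apply the lemma with any $s$. Then $a=0$, for otherwise (8) divided by $a$ would give a feasible solution of (3). Substituting a point $(t,0)\in C$ in (8) gives $\delta=0$. Thus $(s,0)\in\bar C$ for every $s$, and $\bar\alpha=-\infty$. ∎

**(10) THEOREM (Strong Duality):**

I. If $\mathfrak C$ is closed, Alternative (5) holds with $\bar\alpha$ in place of $\alpha$.

II. Whether or not $\mathfrak C$ is closed, Alternative (5) holds as written if and only if $\alpha=\bar\alpha$ or both problems are infeasible.

*Proof:* The four patterns of feasibility are exclusive and exhaustive, and the last requires no proof. In the other three, $\beta=\bar\alpha$ by (9).

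This equality gives (a) and (b) of I. In case (c) we have $0\notin\mathfrak C$. Since $\mathfrak C$ is closed, $\bar C\subset\mathbb R\times\mathfrak C$, and so $\beta=\bar\alpha=+\infty$.

For II, the conclusion of each of (a), (b) and (c) says precisely that $\alpha=\beta$, which is the same as $\alpha=\bar\alpha$. ∎

### D. Special Cases

The report names two situations in which its hypothesis is met: $U$ weakly sequentially compact, and $U$ a polyhedron of finite dimension. In both, the printed conclusion is correct. We call $U$ *polyhedral* if it is defined by finitely many inequalities $g_i(u)\le h_i$ with $g_i$ continuous and linear. The dimension of $\mathcal U$ may be infinite.

**(11) COROLLARY:** We have $\alpha=\bar\alpha$, and hence Alternative (5) as written, under any one of these conditions:

(i) $C$ is closed;

(ii) $U$ is weakly compact or weakly sequentially compact;

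(iii) $U$ is polyhedral.

*Proof:* Case (i) is immediate. For the others, let $(t,0)\in\bar C$. We must show $\alpha\le t$. Choose $u_k\in U$ with $A(u_k)\to b$ and $\limsup c(u_k)\le t$.

(ii) The sequence has a weak cluster point $u\in U$. Since $A$ is weakly continuous, $A(u)=b$. By Mazur's theorem, a closed convex subset of a Banach space is weakly closed [2, Theorem 3.7]. Applying this to the sets $\{c\le t+\varepsilon\}$ gives $c(u)\le t$.

(iii) We first move the $u_k$ into the feasible set $S$ of (1) by vanishing corrections. This is a qualitative form of A. Hoffman's error bound [4], which we prove directly.

Pass to a subsequence along which every slack $h_i-g_i(u_k)$ converges in $[0,+\infty]$, and let $I$ be the set of indices with limit zero. Put

$$B(u)=\big(A(u),(g_i(u))_{i\in I}\big),\qquad r=\big(b,(h_i)_{i\in I}\big).$$

Then $B(u_k)\to r$. The range of $B$ is a finite-dimensional subspace, so it contains $r$, and $B$ has a continuous linear right inverse on it. Applying this inverse to $r-B(u_k)$ gives $e_k\to0$ with $B(u_k+e_k)=r$. The slacks outside $I$ have positive limits, so $u_k+e_k\in S$ for large $k$.

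Now fix $u^0\in S$ and $0<\lambda<1$. For large $k$, the point

$$(1-\lambda)(u_k+e_k)+\lambda u^0=(1-\lambda)u_k+\lambda\Big(u^0+\frac{1-\lambda}{\lambda}e_k\Big)$$

belongs to $S$. By convexity of $c$,

$$\alpha\le(1-\lambda)c(u_k)+\lambda\, c\Big(u^0+\frac{1-\lambda}{\lambda}e_k\Big).$$

Since $c$ is continuous on $\mathcal U$, letting $k\to\infty$ gives $\alpha\le(1-\lambda)t+\lambda c(u^0)$. Letting $\lambda\to0$ gives $\alpha\le t$. ∎

**(12) Application to linear programs:** Let $U$ be the non-negative orthant of $\mathbb R^n$ and let $c$ be linear. The pair $(-\pi,\mu)$ is feasible for (3) exactly when $\pi A\le c$ and $\mu\le\pi b$. By (11),

$$\inf\{cu\mid Au=b,\ u\ge0\}=\sup\{\pi b\mid \pi A\le c\}$$

whenever one of the two programs is feasible.

## 3. THE EQUIVALENT CONVEX PROGRAM

### A. The Problem

The other principal claim of [8] is that its two-stage problem is a convex program in the first-stage decision. The convexity argument below is the standard one; compare R. Wets [11]. Corollary (11) supplies the measurability.

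Let $V$ be a closed convex subset of a Banach space $\mathcal V$. Let $q$ be continuous and convex on $\mathcal V$, let $W:\mathcal V\to\mathbb R^{\bar m}$ be continuous and linear, and let $d\in\mathbb R^{\bar m}$. The random vector $\xi$ has a Borel distribution, possibly completed, on a convex set $\Xi\subset\mathbb R^{\bar m}$. The map $T:\mathcal U\times\Xi\to\mathbb R^{\bar m}$ is continuous, and affine in each argument. Put

$$\varphi(y)=\inf\{q(v)\mid v\in V,\ W(v)=y\},\qquad Q(u,\xi)=\varphi\big(d-T(u,\xi)\big).$$

A decision is *feasible* if it satisfies the constraints of (1) and leaves a feasible second stage for every $\xi$. The feasible decisions thus form the set

$$K=\{u\in U\mid A(u)=b\}\ \cap\ \bigcap_{\xi\in\Xi}\{u\mid d-T(u,\xi)\in W(V)\},$$

and the two-stage problem is

$$\text{Find }\inf z(u)=c(u)+E_\xi\{Q(u,\xi)\}\quad\text{subject to}\quad u\in K. \tag{13}$$

We make two assumptions, both implied by the standing assumptions of [8]:

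(A1) $Q(u,\xi)>-\infty$ on $K\times\Xi$.

(A2) $\Xi$ is open, or $V$ is weakly compact, or $V$ is polyhedral.

Following D. Walkup and R. Wets [10], we take an expectation to be $+\infty$ when the positive part of the integrand is not integrable. A function that may take infinite values is called convex when its epigraph is convex.

### B. The Solution Set and the Objective Function

**(14) PROPOSITION:** Under (A1) and (A2), the set $K$ is convex, $Q(u,\cdot)$ is Borel measurable for every $u\in K$, and $z$ is convex on $K$. Thus (13) is a deterministic convex program.

*Proof:* The set $K$ is an intersection of convex sets. Let

$$G=\{(t,W(v))\mid v\in V,\ t\ge q(v)\},$$

which is convex for the same reason as $C$. If $\varphi(y_j)<t_j$ for $j=0,1$, then $G$ contains both points $(t_j,y_j)$ and the segment between them. Hence $\varphi$ is convex. It follows that $Q$, which is finite on $K\times\Xi$, is convex in each argument there.

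If $\Xi$ is open, then $Q(u,\cdot)$ is continuous, because a finite convex function on an open convex subset of $\mathbb R^{\bar m}$ is continuous [6, Theorem 10.1]. Otherwise, (11) applied to the program defining $\varphi(y)$ gives $\varphi(y)=\inf\{t\mid(t,y)\in\bar G\}$. Each set

$$\{y\mid\varphi(y)\le s\}=\{y\mid(s,y)\in\bar G\}$$

is then closed. In either case $Q(u,\cdot)$ is Borel measurable.

Finally, let $u_0,u_1\in K$ satisfy $z(u_j)<+\infty$, and let $0<\lambda<1$. Both functions $Q(u_j,\cdot)$ have integrable positive parts, so we may integrate

$$Q\big((1-\lambda)u_0+\lambda u_1,\xi\big)\le(1-\lambda)Q(u_0,\xi)+\lambda Q(u_1,\xi).$$

Adding the corresponding inequality for $c$ shows that $z$ is convex. ∎

*Remark:* In [8], measurability is deduced from the continuity of $Q(u,\cdot)$, asserted there in Proposition (6). Continuity can fail even when $V$ is compact. Take

$$V=\{v\in\mathbb R^3\mid v_1^2\le v_2v_3,\ 0\le v_2\le1,\ 0\le v_3\le1\},$$

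with $q(v)=v_3$, $W(v)=(v_1,v_2)$, $d=0$, $T(u,\xi)=-\xi$ and $\Xi=W(V)$. Then $Q=1$ at $\xi=(\varepsilon,\varepsilon^2)$ for $0<\varepsilon\le1$, while $Q=0$ at $\xi=0$. The proof above needs only lower semicontinuity.
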